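# ONE STEP IS SPECIAL: HARDNESS AND APPROXIMATION OF MULTI-STEP READOUT DESIGN FOR MIN-AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a universal constant, how well a readout can be designed for multi-step teaching of Bellman–Ford. We consider nonnegative, bias-free min-aggregation networks with shared weights, fixed row-stochastic connections, and an irreducible message chain. The objective is the factor by which error after $H$ teaching steps can grow over all execution lengths. For $H=1$ and $q$ message channels, a known design is within $1+1/q$ of optimal. We show that for every fixed $H\ge2$, approximation within $1.1$ is NP-hard. Any factor below $(1+\sqrt3)/2$ is NP-hard once $H$ is large enough. Unconditionally, on some connections every quasiconvex upper bound, the tool behind the one-step design, overestimates the objective by a factor approaching $H$. The hardness has the correct order: a deterministic algorithm, polynomial in $H$ and the size of the rational input, achieves factor $\min\{2H,464\}$.

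## 1 INTRODUCTION

How well can the readout of a recurrent graph network be chosen when teaching lasts more than one update? Anonymous (2027) makes this question precise for normalized shared min-aggregation networks. A readout $r$ determines the least factor $C_H(r)$ by which error at teaching length $H$ bounds error at every length. For $H=1$, that paper minimizes a quasiconvex envelope and comes within an additive one of the optimum. For $H>1$, it gives a lower bound from a hitting linear program (LP) and a sufficient optimality test. It leaves a general near-optimal algorithm open.

A second teaching step introduces a timing decision. Teaching detects overestimation in a channel only when enough readout mass reaches that channel *at the same time*. With one step there is only one such time. With two, the designer must choose a time for each channel, and these choices can encode a constraint satisfaction problem.

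For fixed row-stochastic connections with an irreducible message chain, we prove three results:

1. **Near-optimal design is intractable beyond one step.** For every fixed $H\ge2$, factor $1.1$ is NP-hard, even for aperiodic chains that mix within $q$ steps. The hardness factor approaches $(1+\sqrt3)/2$ as $H$ grows (Section 4).
2. **Quasiconvex envelopes lose a factor $H$.** This worst-case loss is tight. On other connections, every optimal solution of the hitting LP is a factor $\Omega(H)$ from the best readout. Neither statement needs a complexity assumption (Section 5).
3. **A constant factor is achievable at every length.** The *value* of the hitting LP determines the optimum within $\min\{2H,464\}$. For rational connections, a readout with this guarantee is computable in time polynomial in $H$ and the input size (Section 6).

Thus multi-step design has a constant-factor approximation but, unless P = NP, no approximation scheme. We do not determine the best constant. All three results use the envelope of Section 3, and the appendices contain the proofs.

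## 2 RELATED WORK

**Teaching guarantees and readout design.** Nerem et al. (2026) and Wittig et al. (2026) prove that small training sets and regularized losses force networks to approximate Bellman–Ford (BF). Our model and design problem are due to Anonymous (2027). We use that paper's exact risk formula (its Proposition 8) and hitting LP (its Appendix J.3). Our Lemma 2 extends its one-step envelope (its Theorem 13), using the sign splitting from its Theorem 9. It also gives a two-channel example in which the hitting LP solution is suboptimal by a factor below $4/3$. We show that this loss can be linear in $H$, although the LP value is always accurate to a constant.

**Hardness of covering.** Reductions from two-prover games to covering problems go back to Lund & Yannakakis (1994) and Feige (1998). We use the standard hardness of projection games, and Fourier decoding as in Håstad (2001). The new part is the encoding of labels as arrival times inside the teaching window.

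**Selecting states of a Markov chain.** Avena & Gaudillière (2013) show that the roots of a random spanning forest have an averaged mean hitting time that is independent of the starting state. Their expected number is a resolvent trace. Our auxiliary Lemma 10 is a derandomized form of this construction. Fornace & Lindsey (2025) select states to compress reversible chains. We select channels so that the first $H$ marginals of a chain control all later ones.

## 3 AN ENVELOPE FOR EVERY TEACHING LENGTH

Fix row-stochastic $A\in\mathbb R_{\ge0}^{q\times d}$ and $B\in\mathbb R_{\ge0}^{d\times q}$, with $q\ge2$ and $S=AB$ irreducible. Inputs are finite undirected graphs with nonnegative node values $h_v$, nonnegative edge weights $w_{uv}$, and zero-weight self-loops. For edge coefficients $c\in[0,2]^q$ and a probability row $r\in\Delta_d$, the network is

$$h_v^0=\mathbf 1h_v,\qquad h_v^t=B\min_{u\sim v}\,(Ah_u^{t-1}+cw_{uv}),\qquad F_K(v)=rh_v^K .$$

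Let $\rho_K$ be the supremum of its relative error against $K$ BF steps, over all graphs and nodes with positive target. Define

$$C_H(r)=\inf\{C\ge1:\ \sup_K\rho_K\le C\rho_H\text{ for all }c\in[0,2]^q\},\qquad C_{H,\mathrm{opt}}=\inf_rC_H(r).$$

Let $(X_j)_{j\ge0}$ be the Markov chain on message channels with transition matrix $S$. Put $\mu=rB$ and $\xi=c-\mathbf 1$, and write $\xi^\pm$ for the positive and negative parts of $\xi$.

**Proposition 1** (Anonymous, 2027, Proposition 8 and Appendix F.1)**.** *With $\tau$ ranging over stopping times,*

$$\rho_K=p_K(\xi):=\max\Big\{\max_{\tau\le K-1}\mathbb E_\mu\,\xi^-(X_\tau),\ \max_{0\le j<K}\mu S^j\xi\Big\}.$$

We use unnormalized rows $m\ge0$ with mass $|m|=m\mathbf 1$, and write $e_i$ for a unit row. Hitting times $T_i$ and $T_Z$, of a channel and of a set, include time zero. Set

$$\mathrm{hit}_i(m)=\sum_xm_x\Pr\nolimits_x(T_i<H),\qquad D(r)=\frac1{\min_i\mathrm{hit}_i(rB)} .$$

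Call a column $g\ge0$ *admissible* for $m$ if $mS^jg\le1$ for $0\le j<H$. Define

$$M(r)=\sup\{mS^jg:\ j\ge0,\ g\text{ admissible for }m\},$$

where $m$ is any positive multiple of $rB$. The choice of multiple does not matter.

**Lemma 2** (Multi-step envelope)**.** *For every $H\ge1$ and every readout,*

$$\max\{D(r),\,2M(r)-1\}\ \le\ C_H(r)\ \le\ \max\{D(r),\,2M(r)\}\ \le\ 2H\,D(r).\tag{1}$$

The hitting term $D$ counts visits at any teaching time. The propagation term $M$ gives credit only for simultaneous visits.

A nonzero row $m=\tilde rB$ with $\tilde r\ge0$ is *realizable*, with readout $\tilde r/|m|$. If $\mathrm{hit}_i(m)\ge1$ for every $i$, this readout has $D\le|m|$. The hitting LP is

$$\Lambda=\min\{\tilde r\mathbf 1:\ \tilde r\ge0,\ \mathrm{hit}_i(\tilde rB)\ge1\text{ for all }i\}=\min_rD(r).\tag{2}$$

It is feasible because irreducibility forbids a zero column in $B$. By (1), $\Lambda\le C_{H,\mathrm{opt}}$.

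## 4 TWO STEPS MAKE NEAR-OPTIMAL DESIGN HARD

A *$\gamma$-approximation* takes rational connections and returns a rational readout with $C_H(r)\le\gamma C_{H,\mathrm{opt}}$. The following theorem also holds for algorithms that return only a number in $[C_{H,\mathrm{opt}},\gamma C_{H,\mathrm{opt}}]$.

**Theorem 3** (Hardness of multi-step design)**.** *Assume P ≠ NP.*

1. *For every fixed $H\ge2$, there is no polynomial-time $1.1$-approximation.*
2. *For every $1\le\gamma<(1+\sqrt3)/2$ and every sufficiently large fixed $H$, there is no polynomial-time $\gamma$-approximation.*

*Both statements hold even when $S$ is irreducible and one column of $S^q$ has all entries at least $0.9$.*

The last condition gives period one and geometric convergence on the time scale $q$. On such connections, the one-step procedure of Anonymous (2027, Appendix J.1) needs only LPs of polynomial size. The hardness therefore comes from the additional teaching steps.

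### 4.1 LABELS AS ARRIVAL TIMES

A *projection game* has left vertices $v\in V$ with labels $a\in[R]$, and right vertices $y\in[n]$ with labels $p\in[k]$. It has maps $\pi_{vy}:[R]\to[k]$ and rational weights $\omega_{vy}\ge0$ with $\sum_v\omega_{vy}=1$ for each $y$. Its value is

$$\max_{(a_v),(p_y)}\ \frac1n\sum_{v,y}\omega_{vy}\mathbf 1\{\pi_{vy}(a_v)=p_y\}.$$

Copying every right vertex equally often preserves the value. We may therefore take $n\ge|V|^2$ and $n$ as large as needed. Constants in $O(\cdot)$ depend only on $H$.

**Channels.** There is a *track* of channels $1,\dots,L$, whose last channel is the *sink*. There is also a *marker* channel $\diamond_v$ for each $v\in V\cup\{0\}$, where $0$ is an extra vertex with a single label. Some track channels are *anchors*, forming a set $\mathcal A$. Others are *slots* $\sigma(y,p)$. We use two layouts:

| Layout | Requires | $L$ | $\mathcal A$ | $\sigma(y,p)$ |
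|---|---|---|---|---|
| Anchored | $k\le H$ | $(H+1)n+2$ | $\{(H+1)y+1:y\in[n]\}$ | $(H+1)(y-1)+1+p$ |
| Plain | $2k\le H$ | $(H-k)n+k+1$ | $\emptyset$ | $(H-k)y+p$ |

In both, slots and anchors are distinct channels in $\{2,\dots,L-1\}$, and $L\ge nH/2$. In the anchored layout, *block* $y$ consists of the $H$ channels just before the $y$th anchor. It contains the slots of $y$. Both layouts have the following property:

(∗) After one slot is chosen for each $y$, every track channel lies between $0$ and $H-1$ positions after channel $1$, an anchor, a chosen slot, or the sink.

**States and the matrix $B$.** Put $P=n+|\mathcal A|$ and $s=\lceil\sqrt n\rceil$. Define

$$b_{0,1}=e_{\diamond_0}+Pe_1+se_L+\sum_{i\in\mathcal A}e_i,\qquad b_{v,a}=e_{\diamond_v}+\sum_y\omega_{vy}\,e_{\sigma(y,\pi_{vy}(a))}\quad(v\in V).$$

The mass $N_v=|b_{v,a}|$ does not depend on $a$. Each pair $(v,a)$ is a state whose row in $B$ is $b_{v,a}/N_v$. Each track channel $i$ also has a state $i$, whose row is $e_i$.

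**The matrix $A$.** Track channel $i<L$ moves to state $i+1$, and each marker moves to state $L$. The sink moves to state $L$ with probability $1-\epsilon$, where $\epsilon=1/(nL)$. Otherwise it moves to a uniformly random state, an event we call a *leak*.

The chain $S$ is irreducible. Every channel reaches the sink within $L-1$ steps. At any time $j\ge L$, the chain can be away from the sink only if one of the preceding $L$ steps was a leak. Hence the sink column of $S^q$ has all entries at least $1-1/n$.

### 4.2 AMPLIFICATION MEASURES AGREEMENT

Let $\lambda$ assign a distribution $\lambda_v$ on labels to each $v\in V\cup\{0\}$. The row $m^\lambda=\sum_{v,a}\lambda_v(a)b_{v,a}$ is realizable, with mass

$$N_*=2P+s+|V|+1=2P+O(\sqrt n).$$

Define

$$\mathrm{val}(\lambda)=\frac1n\sum_y\max_p\,m^\lambda_{\sigma(y,p)} .$$

This is at most the value of the game: sample left labels from $\lambda$ and give each $y$ a maximizing label $p$.

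**Lemma 4** (Aligned arrivals suffice)**.** *Let $m$ be realizable, agree with $m^\lambda$ outside the slots, and have $|m|\le6n$. Suppose all slot entries are at most $2$, and every $y$ has a slot with entry at least $1$. Then its readout has*

$$C_H\le\max\{|m|,\ 2P+O(\sqrt n)\}.$$

**Lemma 5** (Misalignment costs mass)**.** *Suppose $D(r)\le\Delta\le5n$. Then $\lambda_v(a)=r_{(v,a)}/\sum_{a'}r_{(v,a')}$ is well defined, and*

$$\frac{4n}{C_H(r)+1}\le \mathrm{val}(\lambda)+\frac\Delta n-4+O(1/n)\qquad\text{(anchored layout)},\tag{3}$$

$$\Big(1-\frac kH\Big)\frac{2n}{C_H(r)+1}\le 2\,\mathrm{val}(\lambda)+\frac\Delta n-2+O(1/n)\qquad\text{(plain layout)}.\tag{4}$$

**Proof idea.** Hitting the markers forces the readout to contain almost all of some $m^\lambda$. This includes a pulse of mass $P$ at channel $1$, which later passes through every track channel. Teaching must anticipate the pulse with a large entry in every window of $H$ channels. Labels that agree supply such an entry at no extra cost. Labels that disagree spread the same mass over several arrival times, and the designer must add mass to compensate.

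Appendix B proves the lemmas and deduces Theorem 3.

## 5 QUASICONVEX ENVELOPES LOSE A FACTOR $H$

The one-step method replaces $C_1$ by a quasiconvex function lying between $C_1$ and $C_1+1$. Two simple games show how far this method extends.

**Theorem 6** (Limits of convex design)**.** *Fix $H\ge2$ and $\eta>0$.*

1. *For all irreducible connections, some quasiconvex $\mathcal V:\Delta_d\to[0,\infty]$ satisfies $C_H\le\mathcal V\le H(C_H+1)$.*
2. *For some irreducible connections, every quasiconvex $\mathcal V\ge C_H$ satisfies $\mathcal V(r)\ge(H-\eta)(C_H(r)+1)$ at a readout with finite $C_H(r)$.*
3. *For some irreducible connections, every optimal readout of the hitting LP has $C_H(r)\ge(4H/5-\eta)\,C_{H,\mathrm{opt}}$.*

For the second statement, we construct $H$ good readouts that expose the same channels at $H$ different times. Their average retains the hitting guarantee, but its peak exposure is $H$ times smaller. The third statement has the right order in $H$, by the last inequality in (1).

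## 6 A CONSTANT FACTOR AT EVERY TEACHING LENGTH

Theorem 6 might suggest that the hardness factor grows without bound in $H$. It does not.

**Theorem 7** (Constant-factor design)**.** *For all row-stochastic $A,B$ with $AB$ irreducible and every $H\ge1$, there is a readout $\hat r$ with*

$$\Lambda\le C_{H,\mathrm{opt}}\le C_H(\hat r)\le\min\{2H,464\}\,\Lambda .$$

*For rational connections, a deterministic algorithm computes $\hat r$ in time polynomial in $H$ and the input bit length.*

The algorithm needs no information about the period, mixing time, or tails of the chain. It repairs the LP solution by adding concentrated mass just after a few quickly reached channels. Their number is controlled by

$$\kappa(t)=\operatorname{tr}\,\big(I+t(I-S)\big)^{-1},\qquad t>0 .$$

**Lemma 8** (Hitting bounds the trace)**.** *The function $t\kappa(t)$ is nondecreasing, $\kappa(t)\ge q/(1+t)$, and $t\kappa(t)\le\Lambda(H-1+t)$.*

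**Lemma 9** (Quickly reached channels)**.** *For every $t>0$ there is a nonempty set $Z$ of channels with*

$$|Z|\le2\kappa(t),\qquad \max_x\mathbb E_xT_Z\le8t .$$

*For $t\le1$ we may take $Z=[q]$. For rational $S$ and $t$, the set is computable in polynomial time.*

**The design.** Let $\tilde r_*$ solve (2). If $H\le232$, return $\tilde r_*/\Lambda$. Otherwise put $t_l=H/4^{l+3}$, and let $J$ be the least $l\ge0$ with $t_l\le1$. Take $Z_l$ from Lemma 9 at scale $t_l$, so that $Z_J=[q]$. Return

$$\hat r=\frac{\tilde r_*+\phi A}{\Lambda+|\phi|},\qquad\text{where}\quad \phi=\frac83\sum_{l=0}^J16^{-l}\sum_{i\in Z_l}e_i .\tag{5}$$

The row $\phi$ need not be realizable, but $\phi S=(\phi A)B$ always is.

**Proof idea.** Consider the last $H$ steps of any long trajectory. It usually visits $Z_0$, and teaching has already observed every short continuation from there. If it misses $Z_0$, we use the larger set $Z_1$, and so on. The chance of needing a further set falls faster than that set's weight. The sizes of the sets grow more slowly than their weights fall. Both geometric series converge, so the bound does not depend on $H$.

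## 7 CONCLUSION

For normalized irreducible connections, efficient near-optimal readout design does not extend beyond one teaching step unless P = NP. A universal constant factor remains achievable, and the hitting LP determines the optimum to that accuracy. The best polynomial-time factor lies between $1.1$ and $4$ for $H=2$, and between $1.36$ and $464$ for large $H$. Closing these gaps is open. Our hard instances use a nontrivial matrix $B$, so the hardness results do not cover the special case $B=I$.

## REPRODUCIBILITY STATEMENT

All results are analytic. Beyond textbook facts, the proofs use only Proposition 1 and the hardness of projection games stated in Appendix B.3.

## REFERENCES

Anonymous. Finite teaching, infinite horizons: Sharp guarantees for min-aggregation. Under review at *ICLR*, 2027.

Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

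Luca Avena and Alexandre Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.

Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

P. J. Fitzsimmons and Jim Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79(1), 1999.

Mark Fornace and Michael Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

Carsten Lund and Mihalis Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.

Robert R. Nerem, Samantha Chen, Sanjoy Dasgupta, and Yusu Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. In *COLT*, 2026.

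Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

Solveig Wittig, Antonis Vasileiou, Robert R. Nerem, Timo Stoll, Floris Geerts, Yusu Wang, and Christopher Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.

## A PROOF OF LEMMA 2

*Proof.* Let $p_\infty=\sup_Kp_K$. Every direction can be scaled into $[-1,1]^q$, so homogeneity gives

$$C_H(r)=\sup\{p_\infty(\xi):\ \xi\in\mathbb R^q,\ p_H(\xi)\le1\}.$$

**Lower bounds.** For $\xi=-e_i^\top$, we have $p_H=\mathrm{hit}_i(\mu)$, and irreducibility gives $p_\infty=1$. Hence $C_H\ge D$.

For $g$ admissible for $\mu$, take $\xi=2g-\mathbf 1$. Then $\xi^-\le\mathbf 1$ and $\mu S^j\xi\le1$ for $j<H$, so $p_H(\xi)\le1$. Also $p_\infty(\xi)\ge2\mu S^jg-1$ for every $j$. Hence $C_H\ge2M-1$.

**Upper bounds.** We may assume $D<\infty$. Suppose $p_H(\xi)\le1$. Stopping at $\min(T_i,H-1)$ gives $\mathrm{hit}_i(\mu)\,\xi_i^-\le1$. Thus every stopping value, at every horizon, is at most $D$.

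Stopping at a fixed time $j<H$ gives $\mu S^j\xi^-\le1$. Adding $\mu S^j\xi\le1$ shows that $\xi^+/2$ is admissible. Therefore $\mu S^j\xi\le2M$ for all $j$.

Finally, $\sum_{j<H}(\mu S^j)_i\ge\mathrm{hit}_i(\mu)\ge1/D$. Every admissible $g$ therefore has $g_i\le HD$, which gives $M\le HD$. □

## B PROOFS FOR HARDNESS

### B.1 PROOF OF LEMMA 4

*Proof.* By (∗), each track channel $i$ has a time $j<H$ with $(mS^j)_i\ge1$. The same holds for markers at time zero. Hence $D\le|m|$, and every $g$ admissible for $m$ satisfies

$$g_i\le1,\qquad \sum_ig_i\le\sum_{j<H}mS^jg\le H,\qquad g_L\le1/s .$$

Fix $j\ge1$ and split $mS^jg$ according to three kinds of trajectories.

- Trajectories at the sink at time $j$ contribute at most $|m|/s\le6\sqrt n$.
- Trajectories that have not visited the sink form a shifted copy of part of $m$ on the track. One entry is at most $P$ and the others are at most $2$. They contribute at most $P+2H$.
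- All other trajectories leaked during the preceding $L$ steps. Their mass, and hence their contribution, is at most $|m|L\epsilon\le6$.

At $j=0$, admissibility gives $mg\le1$. Thus $M\le P+O(\sqrt n)$, and Lemma 2 completes the proof. □

### B.2 PROOF OF LEMMA 5

*Proof.* Put $m=\Delta rB$, so that $\mathrm{hit}_i(m)\ge1$ for all $i$. Trajectories that leak during the first $H$ steps have mass at most

$$\Delta H\epsilon\le5H/L\le\delta:=10/n .$$

We take $n\ge20$.

**Forced mass.** After time zero, a marker can be entered only by a leak. Hence $m_{\diamond_v}\ge1-\delta$. Since $m_{\diamond_v}=\Delta\sum_ar_{(v,a)}/N_v$, the distribution $\lambda_v$ is well defined. Moreover, the states $(v,a)$ together contribute $m_{\diamond_v}\sum_a\lambda_v(a)b_{v,a}$ to $m$. Using $N_*\ge2P$ and $P\le2n$, we obtain

$$m=(1-\delta)m^\lambda+m',\qquad m'\ge0,\qquad |m'|\le\Delta-2P+40 .\tag{6}$$

The same argument with $\Delta=D(r)$ gives $C_H(r)\ge D(r)\ge(1-\delta)N_*\ge P$. Therefore

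$$\theta:=\frac{2P}{C_H(r)+1}\le2 .$$

**Every window needs a large entry.** Let $I$ consist of $H$ consecutive channels in $\{2,\dots,L-1\}$, and let $i$ be the last of them. A trajectory without leaks that is at $i$ at time $j<H$ started at $i-j\in I$. Hence $g=e_i^\top/(\max_Im+\delta)$ is admissible for $m$.

The pulse gives $(mS^{i-1})_i\ge m_1\ge(1-\delta)P$. By Lemma 2,

$$\frac{(1-\delta)P}{\max_Im+\delta}\le M(r)\le\frac{C_H(r)+1}2 .$$

Rearranging, and using $\theta\le2$ and (6),

$$\theta\le\max_Im+3\delta\le\max_Im^\lambda+\sum_{x\in I}m'_x+3\delta .\tag{7}$$

**Summing over windows.** In the anchored layout, $P=2n$. Summing (7) over the $n$ disjoint blocks gives

$$n\theta\le n\,\mathrm{val}(\lambda)+\Delta-4n+70,$$

which is (3).

In the plain layout, $P=n$. Take $n'=\lfloor(L-2)/H\rfloor$ disjoint windows, and note that $(1-k/H)n-1\le n'\le n$. On these windows, $m^\lambda$ is supported on slots. The $k$ consecutive slots of any $y$ meet at most two windows. Summing (7) therefore gives

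$$n'\theta\le2n\,\mathrm{val}(\lambda)+\Delta-2n+70 .$$

Since $\theta\le2$, this implies (4). □

### B.3 PROOF OF THEOREM 3

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), in the regular form of Feige (1998).

*For every $\eta>0$ there are constants $R,k$ for which it is NP-hard to distinguish projection games of value $1$ from games of value at most $\eta$. The constraint graph may be taken biregular, with $\omega_{vy}=1/\deg(y)$ on its edges and zero elsewhere.*

*Proof.* **Binary right labels.** Take $\eta=10^{-4}$ and identify $[k]$ with a subset of $\{0,1\}^b$ for a constant $b$. Replace each right vertex $y$ by vertices $(y,\alpha)$, $\alpha\in\{0,1\}^b$, with the same weights. The new projection sends $a$ to $\langle\pi_{vy}(a),\alpha\rangle\bmod2$. A game of value one keeps value one.

Conversely, write a labeling of the new right vertices as functions $f_y:\{0,1\}^b\to\{\pm1\}$, with Fourier coefficients $\hat f_y$. Together with left labels $a_v$, it has value

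$$\tfrac12+\tfrac12\,\mathbb E\,\hat f_y(\pi_{vy}(a_v)),$$

where $(v,y)$ has probability $\omega_{vy}/n$. By Parseval's identity, we can label $y$ in the original game by $z$ with probability $\hat f_y(z)^2$, choosing arbitrarily when $z\notin[k]$. If the original value is at most $\eta$, then $\mathbb E\,\hat f_y(\pi_{vy}(a_v))^2\le\eta$. Cauchy–Schwarz bounds the new value by $(1+\sqrt\eta)/2=0.505$.

Thus distinguishing value $1$ from value at most $0.505$ is NP-hard with $k=2$.

**Every $H\ge2$.** Apply the anchored layout to these games. This takes polynomial time, and the condition on $S^q$ was checked in Section 4.1.

If the value is one, let $\lambda$ be a satisfying labeling. Each $y$ has a slot where $m^\lambda$ equals one, so Lemma 4 gives $C_{H,\mathrm{opt}}\le4n+O(\sqrt n)$. For large $n$, it follows that $1.1\,C_{H,\mathrm{opt}}<4.402n$.

For any game, a readout with $C_H(r)\le4.402n$ also has $D(r)\le4.402n$. For large $n$, (3) then gives

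$$\mathrm{val}(\lambda)\ge\frac4{4.402}-0.402-O(1/n)>0.506 .$$

A game of value at most $0.505$ therefore has $C_{H,\mathrm{opt}}\ge4.402n$, and an approximate value decides the game.

If the algorithm returns a readout instead, accept exactly when its $\lambda$ is defined and $\mathrm{val}(\lambda)>0.505$. This test takes polynomial time and does not require evaluating $C_H$.

**Large $H$.** Choose a rational $\gamma'$ with $\gamma<\gamma'<(1+\sqrt3)/2$. Then

$$\eta:=\tfrac14\Big(\frac1{\gamma'}-2(\gamma'-1)\Big)>0 .$$

Take the hard games for this $\eta$, with right alphabet size $k$. For $H\ge\max\{2k,k/\eta\}$, apply the plain layout.

Value one gives $C_{H,\mathrm{opt}}\le2n+O(\sqrt n)$, so $\gamma C_{H,\mathrm{opt}}<2\gamma'n$ for large $n$. By (4), any readout with $C_H(r)\le2\gamma'n$ satisfies

$$2\,\mathrm{val}(\lambda)\ge\frac{1-k/H}{\gamma'}-2(\gamma'-1)-O(1/n)\ge3\eta-O(1/n).$$

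Hence $\mathrm{val}(\lambda)>\eta$ for large $n$, and either kind of algorithm decides the game as before. □

## C PROOF OF THEOREM 6

*Proof.* **Statement 1.** Put $\bar\mu=H^{-1}\sum_{j<H}\mu S^j$. Let $\mathcal V(r)$ be the infimum of all $t>0$ such that

$$t\,\mathrm{hit}_i(\mu)\ge1\ \text{ for all }i,\qquad 2\mu S^j\le t\bar\mu\ \text{ for all }j\ge0 .$$

For fixed $t$ these conditions are linear in $r$, so $\mathcal V$ is quasiconvex. If $D=\infty$, both $\mathcal V$ and $C_H$ are infinite. Otherwise $\bar\mu>0$ and $\mathcal V=\max\{D,2\bar M\}$, where $\bar M=\sup_{i,j}(\mu S^j)_i/\bar\mu_i$.

Every $g$ admissible for $\mu$ has $\bar\mu g\le1$, so $M\le\bar M$. Each column $e_i^\top/(H\bar\mu_i)$ is admissible, so $\bar M\le HM$. Lemma 2 gives both inequalities.

**Statement 2.** Use the anchored layout with one left vertex, $R=k=H$, and identity projections. Let $n\to\infty$. Each label $a$ gives a readout $r^a$ with $D(r^a)\le N_*$ and $C_H(r^a)\le(4+o(1))n$, by Lemma 4 and its proof.

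Hitting probabilities are linear in the readout, so the average $\bar r$ of the $r^a$ also has $D(\bar r)\le N_*$. Its label distribution is uniform, with $\mathrm{val}(\lambda)=1/H$. Applying (3) with $\Delta=N_*$ gives $C_H(\bar r)\ge(4H-o(1))n$. For any quasiconvex $\mathcal V\ge C_H$,

$$\max_a\mathcal V(r^a)\ge\mathcal V(\bar r)\ge(4H-o(1))n .$$

A maximizing $r^a$ proves the statement.

**Statement 3.** Use the anchored layout with $V=[H]$, $R=1$, $k=H$, $\omega_{vy}=1/H$, and $\pi_{vy}(1)=v$. There is only one $\lambda$, and $m^\lambda$ equals $1/H$ throughout every block.

The last channel of a block is hit within $H-1$ steps by the block's entire mass, which is one. Every other channel of the block is hit from the preceding anchor or from channel $1$. All remaining channels start with mass at least one. Hence $\Lambda\le N_*$.

Every optimal LP readout therefore has $D(r)\le N_*$ and $\mathrm{val}(\lambda)=1/H$. By (3), it has $C_H(r)\ge(4H-o(1))n$. On the other hand, add unit mass to one slot of each block of $m^\lambda$, using the track states. Lemma 4 gives $C_{H,\mathrm{opt}}\le(5+o(1))n$. □

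## D PROOFS FOR CONSTANT-FACTOR DESIGN

### D.1 PROOF OF LEMMA 8

*Proof.* Put $\zeta=t/(1+t)$. Then

$$t\kappa(t)=\operatorname{tr}G_t,\qquad G_t=\big(I/t+I-S\big)^{-1}=\sum_{j\ge0}\zeta^{j+1}S^j .$$

The series is nondecreasing in $t$, and its first term gives $\kappa(t)\ge q/(1+t)$.

Let $m_*=\tilde r_*B$, where $\tilde r_*$ solves (2). Put $a_j=\min\{1,\zeta^{j-H+2}\}$. Then $\sum_ja_j=H-1+t$, and $a_{u+j}\ge\zeta^{j+1}$ for $0\le u<H$. The strong Markov property at $T_i$ gives

$$\sum_{j\ge0}a_j(m_*S^j)_i\ \ge\ \mathrm{hit}_i(m_*)\sum_{j\ge0}\zeta^{j+1}(S^j)_{ii}\ \ge\ (G_t)_{ii}.$$

Summing over $i$ proves $\operatorname{tr}G_t\le\Lambda(H-1+t)$. □

### D.2 PROOF OF LEMMA 9

We first control a weighted average of hitting times. The argument is the method of conditional expectations for the forest roots of Avena & Gaudillière (2013), written directly in matrix form.

**Lemma 10** (Rounding)**.** *For every $t>0$ and row $u\ge0$, there is a nonempty set $W$ with*

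$$|W|+\sum_xu_x\,\mathbb E_xT_W\le\kappa(t)+t|u| .$$

*For rational data, it is computable in polynomial time.*

*Proof.* Put $\beta=1/t$. Maintain disjoint sets $W$ of selected channels and $U$ of undecided channels, with $W\cup U\ne\emptyset$. Let $G$ be the inverse of the principal submatrix of $I-S+\beta\operatorname{diag}(\mathbf 1_U)$ on $W^c$, padded with zeros.

Every channel can reach $W\cup U$. The Neumann series therefore shows that $G$ exists, is nonnegative, and has positive diagonal on $W^c$. Define

$$\Phi=|W|+\beta\sum_{x\in U}G_{xx}+uG\mathbf 1 .$$

Initially $W=\emptyset$ and $U=[q]$. Then $G=G_t$ and $G\mathbf 1=t\mathbf 1$, so $\Phi=\kappa(t)+t|u|$.

Take $i\in U$ and put $p=\beta G_{ii}$. We may either move $i$ to $W$ or discard it from $U$. The Schur complement and Sherman–Morrison formulas give the respective new matrices

$$G^+=G-\frac{G_{\cdot i}G_{i\cdot}}{G_{ii}},\qquad G^-=G+\frac{\beta\,G_{\cdot i}G_{i\cdot}}{1-p}.$$

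Suppose first that $W\cup U\ne\{i\}$. Then $G^-$ exists and $G_{ii}=G^-_{ii}/(1+\beta G^-_{ii})$, so $0<p<1$. The formulas give $pG^++(1-p)G^-=G$. The weighted increase $p$ in $|W|$ equals the term $\beta G_{ii}$ that leaves the sum. Hence $p\Phi^++(1-p)\Phi^-=\Phi$, and one of the two choices does not increase $\Phi$.

If $W\cup U=\{i\}$, then $(I-S+\beta e_i^\top e_i)\mathbf 1=\beta e_i^\top$, which gives $p=1$. In this case select $i$. Since $G^+\le G$ entrywise, $\Phi$ again does not increase.

After $q$ decisions, $U$ is empty and $(G\mathbf 1)_x=\mathbb E_xT_W$. This proves the bound. Each decision inverts at most two matrices built directly from the input, so the bit complexity is polynomial. □

*Proof of Lemma 9.* If $t\le1$, Lemma 8 gives $q\le2\kappa(t)$, and $Z=[q]$ works.

For $t>1$, recursively construct a set $Z^\circ$ at scale $t/2$. It is reached from every channel in mean time at most $4t$. Monotonicity of $t\kappa(t)$ gives $|Z^\circ|\le2\kappa(t/2)\le4\kappa(t)$. Apply Lemma 10 with $u=(4t)^{-1}\sum_{x\in Z^\circ}e_x$, and set

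$$Z=W\cup\{x\in Z^\circ:\ \mathbb E_xT_W>4t\}.$$

Then

$$|Z|\le|W|+\sum_xu_x\mathbb E_xT_W\le\kappa(t)+|Z^\circ|/4\le2\kappa(t).$$

Every $x\in Z^\circ$ has $\mathbb E_xT_Z\le4t$. The strong Markov property at $T_{Z^\circ}$ gives $\mathbb E_xT_Z\le8t$ for all $x$. The recursion has depth $\lceil\log_2t\rceil$. □

### D.3 PROOF OF THEOREM 7

*Proof.* The lower bound and the case $H\le232$ follow from Lemma 2. It remains to analyze (5).

**Added mass.** Lemma 8 gives $\kappa(t_l)\le4^l\kappa(t_0)$. Since $t_0=H/64$, it also gives $\kappa(t_0)\le65\Lambda$. Hence

$$|\phi|\le\frac83\sum_{l\ge0}16^{-l}\cdot2\cdot4^l\cdot65\Lambda=\frac{4160}9\Lambda<463\Lambda .\tag{8}$$

**A tail bound.** We use Kac's moment argument (see Fitzsimmons & Pitman, 1999). For $l<J$, let $Q$ be the restriction of $S$ to the complement of $Z_l$, and put $G=\sum_{j\ge0}Q^j$. Lemma 9 gives $G\mathbf 1\le8t_l\mathbf 1$.

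Every integer $T\ge0$ satisfies $T^5\le5!\,\#\{0\le j_1\le\dots\le j_5<T\}$. For $T=T_{Z_l}$ and a start $x\notin Z_l$, this count has expectation $(G^5\mathbf 1)_x\le(8t_l)^5$. By Markov's inequality, every start $x$ satisfies

$$\Pr\nolimits_x(T_{Z_l}>48t_l)\le\frac{5!}{6^5}<\frac1{64}.\tag{9}$$

**A stopping rule.** Start the chain anywhere and proceed in stages $l=0,\dots,J$. In stage $l<J$, stop on reaching $Z_l$. If this has not happened after $\lfloor48t_l\rfloor$ steps, begin the next stage. In stage $J$, stop immediately, at a channel of $Z_J=[q]$.

Since $\sum_{l\ge0}48t_l=H$, the resulting stopping time $\tau$ is an integer less than $H$. By (9), stage $l$ is reached with probability at most $64^{-l}$. If the chain stops in that stage, then $\phi_{X_\tau}\ge\frac83\,16^{-l}$. For every start $x$, therefore,

$$\mathbb E_x\frac1{\phi_{X_\tau}}\le\frac38\sum_{l\ge0}\Big(\frac{16}{64}\Big)^l=\frac12 .\tag{10}$$

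**Control of all later times.** The readout $\hat r$ corresponds to $m=\tilde r_*B+\phi S$, with $|m|=\Lambda+|\phi|$. The first summand ensures $D(\hat r)\le|m|$.

Let $g$ be admissible for $m$. For every channel $i$ and $1\le j\le H$,

$$\phi_i\,(S^jg)_i\le\phi S^jg\le mS^{j-1}g\le1 .$$

Because $1\le H-\tau\le H$, the strong Markov property and (10) give

$$(S^Hg)_x=\mathbb E_x\big[(S^{H-\tau}g)(X_\tau)\big]\le\frac12\qquad\text{for every }x .$$

Thus $mS^jg\le|m|/2$ for all $j\ge H$. For $j<H$, admissibility gives $mS^jg\le1\le|m|/2$, since $|\phi|\ge8/3$. Hence $2M(\hat r)\le|m|$, and Lemma 2 with (8) yields

$$C_H(\hat r)\le\Lambda+|\phi|<464\,\Lambda .$$

**Running time.** The coefficients of (2) come from at most $H$ matrix multiplications per channel. Their bit length is polynomial in $H$ and the input length. The algorithm solves this one rational LP and applies Lemma 9 at $O(\log H)$ scales. □
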